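# Mean field theory for glassy learning problems: Adaptive TAP equations and the free energy for general data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the adaptive TAP equations of Opper and Winther remain valid for glassy single layer networks. The examples may come from any distribution whose inputs are nearly orthogonal in a fourth moment sense. The labels are arbitrary, and the likelihood need not be log-concave or matched to the data. For a Gaussian prior the posterior splits into states of subextensive complexity. In a typical state the cavity fields are Gaussian, and the Onsager terms are those computed from the concrete data. Under a variance bound for quadratic forms we also treat the free energy, for any bounded prior and any temperature. It is the optimum, over one deterministic mean weight vector, of the free energy of a model with Gaussian disorder. This includes cases in which Gaussian universality fails.

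Inference in a large probabilistic model requires averages over many dependent variables, and mean field methods replace these averages by a closed system of equations. The TAP equations [1,2] are the standard example. Their Onsager term depends on the ensemble from which the couplings were drawn, and for a model built from real data that ensemble is unknown.

Opper and Winther [3] proposed to compute the Onsager term from the observed couplings instead. Their adaptive TAP equations, which are also the fixed point equations of expectation propagation [4], rest on three assumptions. The system is in a single state, the cavity fields are Gaussian, and their variances do not respond to an external field. The extension to glassy systems was left open. It matters because a non-convex model that is mismatched to its data need not have a single state.

TAP equations have been proved at high temperature for the SK model [5] and for orthogonally invariant couplings [6], and within the pure states of generic $p$-spin models [7]. Marginals of log-concave regression posteriors are described in [8]. These results use a specific ensemble, whereas the purpose of [3] is to do without one. Corrections for general couplings were studied perturbatively in [9].

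The situation for the free energy is similar. For Gaussian inputs it is known in the matched case [10] and for general random perceptrons [11]. Universality theorems [12–14] transfer such results to other inputs $x$, provided that $x\cdot S$ is nearly Gaussian for all relevant weight vectors $S$. Montanari and Saeed [13] show that universality can fail otherwise, even for independent binary inputs. Non-Gaussian corrections have been found for convex problems [15,16].

We address both questions without convexity, a high temperature condition, a model for the labels or an assumed central limit theorem. Theorem 1 establishes the adaptive TAP equations state by state. Theorem 2 shows that the entire failure of Gaussian universality is carried by one deterministic vector.

We study the posterior of a network with weights $S\in\mathbb R^N$,
$$P(dS)=\frac1Z\,P_0(dS)\exp\sum_{j=1}^m u(h_j,y_j),\qquad h_j=x_j\cdot S. \tag{1}$$
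The examples $(x_j,y_j)$ are independent copies of $\xi=(x,y)$, whose law may depend on $N$. The label $y$ may depend on $x$ in any way.

Throughout, $N\to\infty$, $L$ is an arbitrary fixed constant and $N/L\le m\le LN$. The log-likelihood $u$ is of class $C^5$ in $h$, and it is bounded by $L$ together with these derivatives. Probit classification with label noise is an example. With $x'$ an independent copy of $x$, we assume
$$|x|\le1,\qquad E\,xx^T\preceq \frac LN\,\mathbf 1,\qquad N\,E(x\cdot x')^4\le\delta\to0. \tag{2}$$
For independent random signs $\pm N^{-1/2}$, $\delta$ is of order $1/N$. Some such condition is needed: if $x$ is a random coordinate vector, then $\delta=1$ and the cavity field of a repeated input is not Gaussian.

We write $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, $\|\cdot\|_1$ for the trace norm and $W_2$ for the quadratic Wasserstein distance. The letter $C$ denotes constants independent of $N$.

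We define states by stochastic localization [17]. Let $\nu$ be a probability measure with $\int|S|^2d\nu\le CN$. It may be random, but it is independent of the test example $\xi$. Draw $S^*$ from $\nu$ and put $r_t=tS^*+B_t$, where $B$ is a standard Brownian motion. A *state* is the conditional law of $S^*$ given $r_t$,
$$\nu_t(dS)\propto\nu(dS)\,e^{r_t\cdot S-t|S|^2/2}.$$
The measure $\nu$ is the average of its states. We measure the complexity of this decomposition by the mutual information, which satisfies $I(S^*;r_t)\le\frac t2\int|S|^2d\nu$.

Let $\langle\cdot\rangle$ and $\mathrm{Cov}$ refer to the state, and let $\chi$ be the covariance matrix of $S$. There is a Brownian motion $W$ such that, for square integrable $f$ [17],
$$d\langle f\rangle=\mathrm{Cov}(f,S)\cdot dW. \tag{3}$$
Consequently
$$E\int_0^\infty|\mathrm{Cov}(f,S)|^2dt\le Ef(S^*)^2,\qquad E\int_0^\infty\|\chi\|^2dt\le CN. \tag{4}$$

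Fix $\eta\in(0,1)$ and take $t$ uniform in $[\eta,2\eta]$. We write $X\approx Y$ if $|X-Y|\to0$ in probability, using the Euclidean norm for vectors. The sequence of measures $\nu$ is arbitrary, so such statements are uniform in $\nu$.

Consider the field $h=x\cdot S$. Let $a$ and $V$ be its mean and variance in the state; both are tight by (2). Let $K(\theta)=\ln\langle e^{\theta h}\rangle$. At every fixed time,
$$K(\theta)-\theta a\ge0,\qquad E[K(\theta)-\theta a]\le\frac{\theta^2}{2t}. \tag{5}$$
Indeed, $K(\theta)-\theta a$ is the relative entropy between the states with fields $r_t$ and $r_t+\theta x$. By the chain rule, its mean is at most the relative entropy between the laws of $(S^*,r_t)$ and $(S^*,r_t-\theta x)$, which is $\theta^2|x|^2/2t$.

For rotation invariant $x$, Gaussianity of typical projections is classical [18]. The first lemma needs only (2).

**Lemma 1.** *For every $\theta$ we have $K(\theta)\approx\theta a+\theta^2V/2$. The $W_2$ distance between the law of $h$ in the state and $\mathcal N(a,V)$ is $\approx0$.*

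*Proof.* Write $r_t=tS^*+\sqrt t\,z$. For fixed $\nu,S^*,t$, the mean $\langle S\rangle$ is a function $M(z)$ of the standard Gaussian vector $z$, with Jacobian $\sqrt t\,\chi$. Thus $E\|\nabla M\|^2\le CN$ by (4), and
$$K'(\theta)=x\cdot M(z+\theta x/\sqrt t).$$
Split $M=M_0+M_1$, where $M_0$ is the part of Hermite degree at most $d$. Then
$$E|M_1|^2\le CN/d,\qquad E\|\nabla^2M_0\|^2\le CdN.$$

Call $x$ good if $E_{x'}|x\cdot x'|^3\le\delta^{1/4}/N$. Since $E(x\cdot x')^2\le L/N$, the Cauchy–Schwarz and Markov inequalities show that $x$ is bad with probability at most $\sqrt L\,\delta^{1/4}$. By Schur's test, the kernel $(x\cdot x')^3$ restricted to good inputs has operator norm at most $\delta^{1/4}/N$ on $L^2$. This is the Gram kernel of the tensors $x^{\otimes3}$. Hence every tensor $T$ satisfies
$$E[T(x,x,x)^2;\ x\text{ good}]\le\delta^{1/4}\|T\|^2/N.$$
Because $x$ is independent of $M$ and $z$, we obtain
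$$E(x\cdot M_1)^2\le C/d,\qquad E[\nabla^2M_0(x,x,x)^2;\ x\text{ good}]\le Cd\,\delta^{1/4}.$$
Both bounds tend to zero for $d=\lceil\delta^{-1/8}\rceil$.

For any function $G$ and fixed vector $v$ we have $E|G(z+v)|\le e^{|v|^2/2}(EG(z)^2)^{1/2}$. Apply this with $v=\theta x/\sqrt t$. On good inputs, the contribution of $M_1$ to $K'$ and the second $\theta$-derivative of the contribution of $M_0$ tend to zero in $L^1$, locally uniformly in $\theta$. Integration gives random numbers $\alpha,\beta$ with
$$K(\theta)\approx\alpha\theta+\beta\theta^2/2$$
uniformly on bounded intervals. By (5), $\beta\approx K(1)+K(-1)$ is tight.

Now take any deterministic sequence of laws for which this approximation holds and $\beta$ converges. By the continuity theorem for moment generating functions, $h-\alpha$ converges to $\mathcal N(0,\lim\beta)$ together with all moments. A subsequence argument gives $a\approx\alpha$, $V\approx\beta$ and the claim about $W_2$. ∎

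The linear response argument of [3] requires more. It concerns the vector $\mathrm{Cov}(\varphi(h),S)$, whose $N$ small components must be controlled together. The next lemma shows that a field which stays Gaussian during localization must respond linearly. Its first step proves that the variance does not respond, which was assumed in [3].

**Lemma 2.** *Let $\varphi$ be a $C^4$ function, possibly depending on $\xi$, with $|\varphi^{(k)}(h)|\le C(1+|h|)$ for $0\le k\le4$. Then*
$$\mathrm{Cov}(\varphi(h),S)\approx\langle\varphi'(h)\rangle\,\chi x.$$

*Proof.* We use the following observation twice. Suppose that $dY=\sigma\cdot dW+\rho\,dt$ on $[\eta,2\eta]$ and that $E\int(|\sigma|^2+|\rho|)\,dt$ is bounded in $N$. Then
$$Y\approx0\quad\text{implies}\quad\sigma\approx0. \tag{6}$$
To see this, apply Itô's formula to $\epsilon^2\ln\cosh(Y/\epsilon)$. This convex function of $Y$ has slope at most $\epsilon$ in absolute value, and second derivative at least $1/3$ on $|Y|\le\epsilon$. Hence $E\int|\sigma|^2\mathbf 1_{\{|Y|\le\epsilon\}}dt=O(\epsilon)$. Let $N\to\infty$ and then $\epsilon\to0$.

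By (3),
$$dK(\theta)=D(\theta)\cdot dW-\tfrac12|D(\theta)|^2dt,\qquad D(\theta)=\frac{\mathrm{Cov}(e^{\theta h},S)}{\langle e^{\theta h}\rangle}.$$
The process $K(\theta)-\theta a$ is nonnegative and has the same drift. Stopping and (5) therefore give
$$E\int_\eta^{2\eta}|D(\theta)|^2dt\le\theta^2/\eta. \tag{7}$$

Define $\alpha=\frac12(K(1)-K(-1))$ and $\beta=K(1)+K(-1)\ge0$, and let $\sigma_\alpha,\sigma_\beta$ be their diffusion coefficients. Lemma 1 and (7) allow us to apply (6) to $Y=K(\theta)+K(-\theta)-\theta^2\beta$. This gives
$$\theta^2\sigma_\beta\approx D(\theta)+D(-\theta).$$
By (7), the right side has mean square at most $4\theta^2/\eta^2$. Since $\theta$ can be arbitrarily large, $\sigma_\beta\approx0$.

Suppose first that the derivatives of $\varphi$ of orders one to four are bounded. Let $\Psi(\alpha,\beta)=\int Dz\,\varphi(\alpha+\sqrt\beta z)$, where $Dz$ is the standard Gaussian measure. The first and second derivatives of $\Psi$ are continuous and bounded on $\beta\ge0$. By Itô's formula, (4), (7) and Lemma 1, observation (6) applies to $Y=\langle\varphi\rangle-\Psi(\alpha,\beta)$. Thus
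$$\mathrm{Cov}(\varphi,S)\approx\partial_\alpha\Psi\,\sigma_\alpha+\partial_\beta\Psi\,\sigma_\beta\approx\langle\varphi'\rangle\sigma_\alpha.$$
The choice $\varphi(h)=h$ shows that $\sigma_\alpha\approx\chi x$.

In general, let $\tilde\varphi$ be $\varphi$ cut off smoothly at $|h|=R$. By (5), $\langle e^{|h|}\rangle$ is tight, uniformly in $t\ge\eta$. Hence $\langle(\varphi-\tilde\varphi)^2\rangle$ at time $\eta$ and $\langle\varphi'-\tilde\varphi'\rangle$ at time $t$ are small in probability for large $R$, uniformly in $N$. By (3), the first of these bounds the expectation of $\int_\eta^{2\eta}|\mathrm{Cov}(\varphi-\tilde\varphi,S)|^2dt$ given the past at time $\eta$. Finally, $|\chi x|$ is tight by (2) and (4), so we may let $R\to\infty$. ∎

We now let $P_0$ be the standard Gaussian measure and decompose the posterior $P$ itself. Each state is again a model (1), with prior precision $1+t$ and external field $r_t$. Let $a_j,V_j$ be the mean and variance of $h_j$ when the $j$th likelihood factor is deleted from the state. Put $\hat S_j=u'(h_j,y_j)$ and
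$$Z_j(a,V)=\int Dz\,e^{u(a+\sqrt Vz,\,y_j)},\qquad\lambda_j=-\partial_a^2\ln Z_j,\qquad\Lambda_j=\frac{\lambda_j}{1-\lambda_jV_j},$$
with derivatives taken at $(a_j,V_j)$. The linear response matrix is
$$A=(1+t)\mathbf 1+\sum_j\Lambda_jx_jx_j^T.$$
A glassy state may be marginally stable. We therefore let $A^{-1}$ denote the inverse on the eigenvectors with eigenvalue above $\eta^2$, and zero on the others.

**Theorem 1.** *Assume (2) and let $P_0$ be standard Gaussian. There is a sequence $\eta\to0$, so that the complexity is $o(N)$, for which the following hold. Probabilities refer to the data and the state.*

*(i) For each $j$, the law of $h_j$ in the state is at $W_2$ distance $\approx0$ from*
$$Q_j(dh)\propto e^{u(h,y_j)}\,\mathcal N(dh;a_j,V_j).$$
*Moreover,*
$$(1+t)\langle S\rangle=r_t+\sum_kx_k\langle\hat S_k\rangle,\qquad\langle\hat S_j\rangle\approx\partial_a\ln Z_j,\qquad a_j\approx x_j\cdot\langle S\rangle-V_j\langle\hat S_j\rangle. \tag{8}$$

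*(ii) The expected number of eigenvalues of $A$ in $(-\infty,\eta^2]$ is $o(N)$, and*
$$E\|\chi-A^{-1}\|_1=o(N),\qquad\frac{V_j}{1+\Lambda_jV_j}\approx x_j^TA^{-1}x_j. \tag{9}$$

Equations (8) and (9) are Eqs. (4)–(6) of [3] for this network. The distribution of the data does not appear in them. Part (ii) also shows that the positivity check of [3] is passed inside the states, up to $o(N)$ eigenvalues.

*Proof.* We keep $\eta$ fixed until the end. The constants $C$ below do not depend on it.

Let $\nu$ be the posterior without example $j$, which is independent of $(x_j,y_j)$. Both $P$ and $\nu$ have relative entropy at most $2Lm$ with respect to $P_0$, so both have second moment at most $CN$. Also $dP/d\nu\le e^{2L}$. Convergence in probability and tightness therefore persist when $S^*$ is drawn from $P$ instead of $\nu$. Hence Lemmas 1 and 2 apply to the cavity state.

Reweighting by the bounded Lipschitz function $e^u$ gives the claim about $Q_j$. Gaussian integration by parts shows that, under $Q_j$,
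$$Eu'=\partial_a\ln Z_j,\qquad Eh=a_j+V_jEu',\qquad Eu''+\mathrm{Var}\,u'=-\lambda_j,$$
$$\mathrm{Cov}(h,u')=-\lambda_jV_j,\qquad\mathrm{Var}\,h=V_j(1-\lambda_jV_j)=\frac{V_j}{1+\Lambda_jV_j}. \tag{10}$$
This proves the last two relations in (8). The first is an exact integration by parts in $S$. Since $Q_j\ge e^{-2L}\mathcal N(a_j,V_j)$, we have $1-\lambda_jV_j\ge e^{-2L}$, and so $|\Lambda_j|\le C$.

A second integration by parts in $S$ gives the identity
$$A\chi-\mathbf 1=\sum_jx_je_j^T,\qquad e_j=\mathrm{Cov}(\hat S_j+\Lambda_jh_j,\,S). \tag{11}$$
Let the subscript $0$ denote the cavity state. For $\varphi=1$, $u'$ or $h$, Lemma 2 applied to $\varphi e^u$ yields
$$\big\langle\varphi(h_j)(S-\langle S\rangle_0)\big\rangle\approx\langle\varphi'+\varphi u'\rangle\,\chi_0x_j.$$
This extends to linear combinations with tight coefficients. Take $\varphi=u'+\Lambda_jh-\langle u'+\Lambda_jh\rangle$. The left side is then $e_j$. By (10), the scalar on the right is $\approx-\lambda_j+\Lambda_j(1-\lambda_jV_j)=0$. Since $|\chi_0x_j|$ is tight, $e_j\approx0$.

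Call a sequence of random matrices *negligible* if, for each $\epsilon>0$, the expected number of singular values above $\epsilon$ is $o(N)$. By exchangeability, the matrix with rows $e_j$ has squared Frobenius norm $o(N)$ after an expected $o(N)$ rows are deleted, so it is negligible. The matrix with rows $x_j$ has at most $m/R^2$ singular values above any $R$. By (11), $A\chi-\mathbf 1$ is negligible.

For each $\epsilon\in(0,\frac12)$ there is thus a subspace $U$, of expected codimension $o(N)$, on which $|\chi Av-v|\le\epsilon|v|$. Put $\gamma=\eta^2$. We count the eigenvalues of $A$ in three ranges.

- Below $-R$ there are at most $CN/R$, because $\|A\|_1\le CN$.
- A unit vector $v\in U$ in the spectral subspace of $[-R,-\gamma]$ would satisfy $0\le Av\cdot\chi Av\le-\gamma+R\epsilon$. This is impossible for $\epsilon<\gamma/R$, so this range contains $o(N)$ eigenvalues on average.
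- For $v\in U$ in the spectral subspace of $[-\gamma,\gamma]$ we have $|\chi Av|\ge|v|/2\ge|Av|/2\gamma$. These vectors form a space whose dimension is at most the number of eigenvalues of $\chi$ in $[1/2\gamma,\infty)$, hence at most $2\gamma\,\mathrm{Tr}\chi$.

The spectral projection $\Pi$ of $A$ on $(-\infty,\gamma]$ therefore has expected rank at most $C\gamma N+o(N)$.

Now write
$$A^{-1}-\chi=-A^{-1}(A\chi-\mathbf 1)-\Pi\chi.$$
The first term is negligible. It equals $A^{-1}-(\mathbf 1-\Pi)\chi$, so its expected squared Frobenius norm is $O(N)$. Its expected trace norm is therefore $o(N)$. For the second term use $\|\Pi\chi\|_1\le(\mathrm{rank}\,\Pi)^{1/2}\|\chi\|$ and $E\|\chi\|^2\le CN/\eta$. We obtain
$$\limsup_NN^{-1}E\|A^{-1}-\chi\|_1\le C\sqrt\eta.$$
Letting $\eta\to0$ sufficiently slowly proves everything except the last relation in (9).

For that relation, put $\Gamma=\sup_{|v|\le1}\sum_j|x_j\cdot v|$. Symmetrization and the contraction principle give
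$$E\Gamma\le m\sqrt{L/N}+2\sqrt m\le C\sqrt N. \tag{12}$$
For a symmetric matrix $B$ and a standard Gaussian vector $z$,
$$\sum_j|x_j^TBx_j|^{1/2}\le\sqrt{\pi/2}\;E_z\sum_j\big|x_j\cdot|B|^{1/2}z\big|\le\sqrt{\pi/2}\;\Gamma\,\|B\|_1^{1/2}.$$
Take $B=\chi-A^{-1}$. By exchangeability, $x_j^TA^{-1}x_j\approx x_j^T\chi x_j$. The latter is the variance of $h_j$, which is given by (i) and (10). ∎

Theorem 1 also extends the leave-one-out method of [3]. The exact leave-one-out probability of $y_j$ is $1/\int e^{-u(h_j,y_j)}dP$. By (i), it is asymptotically the harmonic mean of $Z_j$ over the states.

We turn to the free energy $-\ln Z$. From here on $u$ need only be bounded by $L$ and $L$-Lipschitz. We let each example carry a class $c$, which need not be observed and takes $o(N)$ values, and we write $\xi=(x,y,c)$. With $\Sigma_c=E[xx^T|c]$, we assume in addition to (2) that
$$E\big(x^TBx-\mathrm{Tr}\,B\Sigma_c\big)^2\le\frac\delta N\|B\|^2\quad\text{for all symmetric }B. \tag{13}$$
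With a single class, (13) holds with $\delta=O(1/N)$ for four-wise independent signs, and for inputs satisfying (2) and a Poincaré inequality with constant $O(1/N)$. Several classes allow mixtures of such distributions.

Under these assumptions $x\cdot v$ can still be far from Gaussian, or correlated with the label. The next lemma shows that subexponentially many directions are responsible.

**Lemma 3.** *For all $\epsilon_0,R>0$ there is $\epsilon>0$ with the following property. For every complex function $f(\xi)$ with $|f|\le1$ there is a set $\mathcal B$ of $e^{o(N)}$ vectors of length $\sqrt N$ such that*
$$\Delta(v)=E\,f(\xi)\big(e^{ix\cdot v}-e^{-v^T\Sigma_cv/2}\big)$$
*satisfies $|\Delta(v)|\le\epsilon_0$ whenever $|v|\le R\sqrt N$ and $|v\cdot b|\le\epsilon N$ for all $b\in\mathcal B$. The $o(N)$ is uniform in $f$.*

*Proof.* Choose $\epsilon_1>0$ with $\sqrt{L\epsilon_1}+(L+2)\epsilon_1<\epsilon_0/2$, and put $\epsilon=\epsilon_1/4R$. Take a maximal $\epsilon\sqrt N$-separated subset of $\{|v|\le R\sqrt N:|\Delta(v)|>\epsilon_0\}$. It has at most $C^N$ points. It suffices to find, for each of them, some $b\in\mathcal B$ with $v\cdot b>2\epsilon N$.

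The functions $q_v(c)=v^T\Sigma_cv$ satisfy $Eq_v(c)\le LR^2$ and lie in a space of dimension $o(N)$. We can therefore divide the points into $e^{o(N)}$ groups with two properties. Within a group, $E|q_v(c)-q(c)|\le\epsilon_1$ for a fixed function $q\ge0$. Also, $\mathrm{Re}\,\zeta\Delta(v)>\epsilon_0/2$ for a fixed $\zeta\in\{\pm1,\pm i\}$.

Let $\nu$ be uniform on a nonempty subset of a group, and decompose it into states with a fixed $\eta$. We claim that $E|\langle S\rangle|^2>\epsilon_1N$ for large $N$. Suppose not. Then $Ea^2\le L\epsilon_1$. Moreover,
$$V-q(c)=\big(x^T\chi x-\mathrm{Tr}\,\chi\Sigma_c\big)+\big\langle q_S(c)-q(c)\big\rangle-\langle S\rangle^T\Sigma_c\langle S\rangle.$$
By (13) and (4), $E|V-q(c)|\le(L+1)\epsilon_1+o(1)$. Lemma 1 gives $\langle e^{ih}\rangle\approx e^{ia-V/2}$. Hence
$$\Big|\int\Delta\,d\nu\Big|\le E|a|+E|V-q(c)|+\epsilon_1+o(1)<\epsilon_0/2,$$
which contradicts the choice of the group.

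Let $b$ have length $\sqrt N$ and the direction of $\langle S\rangle$. The claim gives $E\,S^*\cdot b=\sqrt N\,E|\langle S\rangle|\ge\epsilon_1N/R=4\epsilon N$. Since $S^*\cdot b\le RN$, the event $S^*\cdot b>2\epsilon N$ has probability at least $p=2\epsilon/R$.

Let $p'$ be the probability of the same event when $S^*$ is replaced by an independent sample of $\nu$. The data processing inequality gives
$$p\ln(1/p')\le I(S^*;r_t\,|\,t)+\ln2\le\eta R^2N+\ln2.$$
Given $\kappa>0$, choose $\eta$ so small that $p'\ge e^{-\kappa N}$ for large $N$. Then some fixed $b$ serves a fraction $e^{-\kappa N}$ of the subset. Remove these points and repeat. The group is exhausted after at most $CNe^{\kappa N}$ steps, and $\kappa$ was arbitrary. ∎

Given $\xi$, let $g$ be a centered Gaussian vector with covariance $\Sigma_c$. The next step uses a polynomial approximation in the manner of [13].

**Lemma 4.** *For all $\epsilon_0,R>0$ there is $\epsilon>0$ with the following property. For every $\mu\in\mathbb R^N$ there is a set $\mathcal B_\mu$ of $e^{o(N)}$ vectors of length $\sqrt N$ such that*
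$$\Big|E\ln\int e^{u(x\cdot\mu+x\cdot v,\,y)}\nu(dv)-E\ln\int e^{u(x\cdot\mu+g\cdot v,\,y)}\nu(dv)\Big|\le\epsilon_0$$
*for every probability measure $\nu$ on $\{|v|\le R\sqrt N:\ |v\cdot b|\le\epsilon N\text{ for all }b\in\mathcal B_\mu\}$. The $o(N)$ is uniform in $\mu$.*

*Proof.* Each of $|x\cdot v|$ and $|g\cdot v|$ exceeds $T$ with probability at most $LR^2/T^2$. Extend $h\mapsto e^{u(x\cdot\mu+h,y)}$ from $[-T,T]$ to a Lipschitz function of period $2\pi T$ with values in $[e^{-L},e^L]$. Its Fejér means
$$\sum_{|k|\le n}f_k(\xi)e^{ikh/T}$$
take values in the same interval, have $|f_k|\le e^L$, and converge uniformly in $h,\xi,\mu$. Substitute such a mean for $e^u$. Then replace the logarithm by a polynomial that approximates it on $[e^{-L},e^L]$. With $T$, $n$ and the polynomial depending only on $\epsilon_0,R,L$, each expectation changes by at most $\epsilon_0/3$.

Expand the powers using independent samples $v^1,v^2,\dots$ of $\nu$. The remaining difference is a fixed finite linear combination of averages of terms $\Delta(v)$. In each term, $f$ is a normalized product of the $f_k$ and $v=\sum_lk_lv^l/T$. The length of $v$ and its overlaps with any $b$ are at most a fixed multiple of the bounds for the $v^l$. Apply Lemma 3 to each of these finitely many functions $f$, and take the union of the resulting sets. ∎

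Now let $P_0$ be any probability measure on the ball $|S|\le R\sqrt N$, for instance the spherical or the Ising prior. Let $\mathcal H$ be the closed convex hull of its support. For $\mu\in\mathcal H$ and a set $\mathcal B$ of vectors of length $\sqrt N$, define the cell
$$\Omega(\mu,\mathcal B)=\{S:\ |(S-\mu)\cdot b|\le\epsilon N\text{ for all }b\in\mathcal B\}$$
and the partition function
$$Z^G(\mu,\mathcal B)=\int_{\Omega(\mu,\mathcal B)}P_0(dS)\exp\sum_ju\big(x_j\cdot\mu+g_j\cdot(S-\mu),\,y_j\big).$$
Here the pairs $(\xi_j,g_j)$ are independent copies of $(\xi,g)$. The mean $\mu$ sees the true inputs, while the fluctuation $S-\mu$ sees Gaussian ones. For given $\mu$, the data distribution enters only through the matrices $\Sigma_c$ and the law of $(x\cdot\mu,y,c)$. Set
$$\Phi_{\epsilon,\kappa}=\sup_{\mu\in\mathcal H}\ \inf_{|\mathcal B|\le e^{\kappa N}}E\ln Z^G(\mu,\mathcal B).$$
The infimum prevents the fluctuation from condensing along any subexponential set of directions.

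**Theorem 2.** *Assume (2) and (13). Then $\mathrm{Var}\ln Z=O(N)$, and*
$$\lim_{\epsilon\to0}\ \limsup_{\kappa\to0}\ \limsup_{N\to\infty}\ \frac1N\big|E\ln Z-\Phi_{\epsilon,\kappa}\big|=0.$$

*Proof.* Changing one example changes any of our log partition functions by at most $2L$. By McDiarmid's inequality they are all subgaussian with variance parameter $CN$, provided that the cell has positive prior mass.

Fix $\epsilon_0$ and apply Lemma 4 with radius $2R$. Its conclusion persists for all smaller $\epsilon$. Let $Z(\mu,\mathcal B)$ be the true partition function restricted to $\Omega(\mu,\mathcal B)$. Replace $x_j\cdot(S-\mu)$ by $g_j\cdot(S-\mu)$ for one $j$ at a time. At each step the cavity law of $S-\mu$ is independent of $(\xi_j,g_j)$, so Lemma 4 applies to it. Thus, for cells of positive mass,
$$\big|E\ln Z(\mu,\mathcal B)-E\ln Z^G(\mu,\mathcal B)\big|\le m\epsilon_0\quad\text{whenever }\mathcal B\supseteq\mathcal B_\mu. \tag{14}$$
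For large $N$ the set $\mathcal B_\mu$ is allowed in the infimum. Since $Z\ge Z(\mu,\mathcal B_\mu)$, we get
$$E\ln Z\ge\Phi_{\epsilon,\kappa}-m\epsilon_0.$$

For the converse, take any real $\Phi'>\Phi_{\epsilon,\kappa}$. For each $\mu$ choose an allowed set with $E\ln Z^G\le\Phi'$, and let $\mathcal B'_\mu$ be its union with $\mathcal B_\mu$. Enlarging the set only decreases $Z^G$. By (14),
$$E\ln Z(\mu,\mathcal B'_\mu)\le\Phi'+m\epsilon_0.$$

We cover $\mathcal H$ by few of these cells, using the energy increment argument of [19]. Start from a fixed $\mu\in\mathcal H$ and let $S\in\mathcal H$. If $S\notin\Omega(\mu,\mathcal B'_\mu)$, then $(S-\mu)\cdot b>\epsilon N$ for some $b\in\pm\mathcal B'_\mu$. Replace $\mu$ by the projection of $\mu+\epsilon b$ onto $\mathcal H$. This lowers $|S-\mu|^2$ by at least $\epsilon^2N$.

The procedure stops within $4R^2/\epsilon^2$ steps, and each step has at most $4e^{\kappa N}$ outcomes. For large $N$, at most $e^{C\kappa N/\epsilon^2}$ deterministic cells therefore cover $\mathcal H$. Bound $Z$ by their number times the largest restricted partition function. The subgaussian maximal inequality gives
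$$E\ln Z\le\Phi'+m\epsilon_0+CN\big(\kappa/\epsilon^2+\sqrt\kappa/\epsilon\big).$$
Let $\Phi'$ decrease to $\Phi_{\epsilon,\kappa}$ and take the stated limits. Since $\epsilon_0$ was arbitrary, the theorem follows. ∎

To see what Theorem 2 means in a familiar model, we specialize to the spherical perceptron, where the cells can be eliminated. Let $P_0$ be uniform on $|S|^2=N$ and let each $\Sigma_c$ be a multiple of the identity. For $q=|\mu|^2/N<1$ put
$$\phi(\mu)=\frac N2\ln(1-q)+E\ln\int d\sigma\,\exp\sum_ju\big(x_j\cdot\mu+\sqrt{1-q}\;g_j\cdot\sigma,\ y_j\big). \tag{15}$$
Here $d\sigma$ is the uniform probability measure on the sphere of radius $\sqrt N$ in a hyperplane through the origin. By rotation invariance of the $g_j$, the choice of hyperplane is irrelevant.

**Corollary.** *Under these assumptions, together with (2) and (13),*
$$E\ln Z=\sup_{|\mu|^2<N}\phi(\mu)+o(N).$$

*Proof.* Write $\mu=\sqrt{qN}\,e$ with $|e|=1$. Let $Y_\epsilon(\mu)$ be the Gaussian partition function on the band $|(S-\mu)\cdot e|\le\epsilon\sqrt N$. This band is the cell of $\mathcal B=\{\sqrt Ne\}$, so the infimum over $\mathcal B$ is at most $E\ln Y_\epsilon(\mu)$.

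Conversely, sample $S$ from the Gibbs measure belonging to $Y_{\epsilon/2}(\mu)$. After averaging over the $g_j$, its component $S_\perp$ orthogonal to $e$ has a rotation invariant law. For any allowed $\mathcal B$, the probability that $|S_\perp\cdot b|>\epsilon N/2$ for some $b\in\mathcal B$ is at most $2e^{\kappa N-\epsilon^2(N-1)/8}$. For $\kappa<\epsilon^2/16$ it follows that $Z^G(\mu,\mathcal B)\ge\frac12Y_{\epsilon/2}(\mu)$ with probability tending to one. By concentration, the infimum is at least $E\ln Y_{\epsilon/2}(\mu)-o(N)$.

It remains to evaluate $Y_\epsilon$. Put $\sqrt{q'}=(\sqrt q-\epsilon)_+$ and $\mu'=\sqrt{q'N}\,e$. The band has prior mass $(1-q')^{N/2}e^{o(N)}$. On the band, $\sigma=\sqrt N S_\perp/|S_\perp|$ is uniform, and $S-\mu$ is within $C\sqrt{\epsilon N}$ of $\sqrt{1-q'}\,\sigma$. The bound (12) holds for the $g_j$ as well as the $x_j$, and $u$ is Lipschitz. Hence, uniformly in $\mu$,
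$$E\ln Y_\epsilon(\mu)=\phi(\mu')+O(\sqrt\epsilon\,N)+o(N).$$
The vector $\mu'$ ranges over the ball of radius $(1-\epsilon)\sqrt N$. For small $\epsilon$ we have $\phi<\phi(0)$ outside that ball, because $u$ is bounded. Theorem 2 now gives the result. ∎

Formula (15) combines a naive mean field optimization, of the kind found in nonlinear large deviations [20], with a Gaussian spin glass on a band, as in [21]. Unlike a TAP magnetization, the vector $\mu$ does not depend on the training set.

The term $\mu=0$ is the ordinary Gaussian perceptron with labels independent of the patterns, so that model has the smallest partition function in the whole class, to leading order. For Gaussian inputs and a linear teacher, choosing $\mu$ along the teacher gives the usual optimization over the overlap. For binary inputs, a vector $\mu$ concentrated on a few coordinates produces a non-Gaussian field $x\cdot\mu$. This is the mechanism behind Example 2 of [13], where universality fails. The corollary identifies the free energy of that example at every temperature.

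Several questions remain open. We have not evaluated the Gaussian term in (15); without the offsets $x_j\cdot\mu$ and the labels, it is the subject of [11]. We have also not shown that the log-determinant free energy of [3], evaluated in one of our states, equals $-\ln Z$. Our proofs require independent examples, a bounded log-likelihood and an input covariance without large outliers, and they give no rates. Finally, Theorem 1 shows that the states solve the adaptive TAP equations, but it provides no efficient way of finding these solutions.

**References**

[1] D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. **35**, 593 (1977).

[2] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).

[3] M. Opper and O. Winther, Phys. Rev. Lett. **86**, 3695 (2001).

[4] T. P. Minka, in *Proc. UAI 2001*, p. 362.

[5] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I (Springer, 2011).

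[6] Z. Fan, Y. Li and S. Sen, arXiv:2202.09325.

[7] A. Auffinger and A. Jagannath, Ann. Probab. **47**, 2230 (2019).

[8] M. Sáenz and P. Sur, arXiv:2601.00091.

[9] M. Opper, U. Paquet and O. Winther, arXiv:1301.2724.

[10] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, PNAS **116**, 5451 (2019).

[11] OpenAI, *The free energy of the spherical random perceptron* and *The free energy of the Ising random perceptron*, preprints, github.com/openai/math (2026).

[12] H. Hu and Y. M. Lu, IEEE Trans. Inf. Theory **69**, 1932 (2023).

[13] A. Montanari and B. Saeed, arXiv:2202.08832 (version of June 2026).

[14] Y. Xu, A. Maillard, L. Zdeborová and F. Krzakala, arXiv:2503.14121.

[15] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, *When does Gaussian equivalence fail and how to fix it*, preprint (2025).

[16] T. Zhang, C. Louart, M. Tiomoko and Z. Liao, arXiv:2611.27754.

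[17] R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020); A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).

[18] V. N. Sudakov, Soviet Math. Dokl. **19**, 1578 (1978); P. Diaconis and D. Freedman, Ann. Statist. **12**, 793 (1984).

[19] A. Frieze and R. Kannan, Combinatorica **19**, 175 (1999).

[20] S. Chatterjee and A. Dembo, Adv. Math. **299**, 396 (2016).

[21] E. Subag, arXiv:1804.10576.
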